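# Neurons Act as Antennas: Asymptotically Exact Leakage of Over-the-Air Federated Learning With High-Dimensional Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zero-forcing needs $K$ receive chains to separate $K$ users in over-the-air federated learning. We show that this count does not govern privacy, because each neuron of a dense first layer acts as a further array element. Consider one round with $N$ real receive chains, layer width $m$, $n$ samples in total, isotropic Gaussian inputs of dimension $d$, and bounded signal-to-noise ratio. Under Rayleigh fading, when $N$ and $d/(n+Nm)$ outgrow polylogarithmic factors, we determine the least error with which any adversary can recover the span of each user's batch from the first-layer transmissions. The error is given by an $m\times m$ fixed-point equation and is attained in polynomial time. The later layers, the weights, the loss, and the number of local gradient steps are arbitrary. For batches of size $B\le m$ whose backpropagated vectors are in general position, the zero-noise limit of this formula vanishes once $N\ge\lceil K/\lfloor m/B\rfloor\rceil$ and stays positive if $N<KB/m$. For scalar-output two-layer ReLU networks with nearly orthogonal weights and comparable sample strengths, we also determine the optimal error for individual samples at every fixed $N$, using an exponential-time attack. The first formula gives a convex program for noise design, with a closed-form solution in the symmetric case.**

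***Index Terms*—Over-the-air computation, federated learning, gradient inversion, multi-antenna eavesdropping, random matrices.**

TABLE I. NOTATION AND DEFINITIONS

| Notation | Definition |
|---|---|
| $K$, $N$ | Numbers of users and of real receive chains at the adversary |
| $B_k$, $n$ | Batch size of user $k$, and $n=\sum_kB_k$ |
| $m$, $d$ | Width and input dimension of the first layer |
| $x_i$, $\delta_i$ | Sample $i$ and its backpropagated vector |
| $G_k$ | First-layer update of user $k$ |
| $g_k$, $\sigma_k^2$ | Channel to the adversary and artificial noise level |
| $D_i$, $\mathcal G_k$ | Limiting errors for sample $i$ and for $G_k$ |

## I. INTRODUCTION

In federated learning (FL) with over-the-air computation (AirComp), users transmit their updates simultaneously and the channel adds them. Superposition and channel noise have both been used to protect the users' data [2], [3]. Feng *et al.* [1] pointed out that an eavesdropper with an antenna array can undo the superposition and then invert each gradient separately [5]. They choose transmit power and artificial noise to resist this attack.

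### A. Motivation and Challenges

The adversary in [1] uses zero-forcing (ZF), which requires $N\ge K$. Its success is measured by the reciprocal of the noise left after ZF, a relation that is posited there rather than derived. This leaves the underlying question open: *how accurately can the best $N$-antenna adversary reconstruct the training data, and how much noise is needed to stop it?*

The case $N\ll K$ matters most, since only there can superposition be expected to help. Counting antennas does not settle it, because an update is a sum of rank-one matrices, one per sample. Standard multiuser detection does not apply directly either. The signature of each sample is unknown to the adversary and depends on the data it carries.

### B. Related Work

The authors of [4] showed that multiple receive antennas weaken differential privacy in AirComp. The attack in [6] separates users by combining many rounds. The low rank of a dense layer's gradient underlies the attacks in [7], [8], and SPEAR [8] exactly inverts a noiseless gradient when the batch is smaller than the width. A peeling attack appears in [9]. Noiseless uniqueness of tensor decompositions with a known factor is studied in [17].

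For noisy gradients of two-layer networks, the upper and lower bounds of [10], [11] differ by a factor that grows with the batch size, and the upper bounds need $m\gg d$. Reconstruction under differential privacy is studied in [12], [13]. We know of no earlier result that gives the optimal error, including its constant, for an array that observes superposed updates and knows none of the samples.

Our fixed-point equations have the form found by Tse and Hanly for receivers that know all signatures [14], [15]; see [16] for matrix-valued versions. We prove that this performance is attainable without the signatures, and that their dependence on the data cannot be exploited to exceed it. One step identifies a sign matrix from an approximate Gram matrix. Exact low-rank versions of that problem are treated in [18], and noisy extensive-rank versions in [19].

### C. Contribution

- **Arbitrary networks with a dense first layer.** Theorem 1 gives a polynomial-time attack on nearly orthonormal data and a matching converse for Gaussian data. It assumes Rayleigh fading and bounded signal-to-noise ratio (SNR). The bounds meet when $N$ and $d/(n+Nm)$ outgrow polylogarithmic factors.
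- **The antenna requirement.** Corollary 1 evaluates the zero-noise limit of the error formula. A subspace-density condition replaces $N\ge K$.
- **Small arrays.** Theorem 2 gives the optimal error for individual Gaussian samples when $N$ is fixed and $d\gg n\asymp m$. It concerns scalar-output two-layer ReLU networks with nearly orthogonal weights and comparable sample strengths.
- **Noise design.** Corollary 2 shows that the formula of Theorem 1 leads to a convex loss-leakage problem, and solves its symmetric case.

Section II gives the model and Section III the attack. Section IV states the results, Section V evaluates them, and Section VI concludes. The main proofs are in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order. We write $\otimes$ and $\circ$ for the Kronecker and entrywise products, and $a_+=\max(a,0)$. Constants $C$ and $C_L$ may change between lines, and $C_L$ is bounded by a polynomial in $L$. Logarithms are natural.

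## II. SYSTEM MODEL

### A. Federated Learning Model

We consider one round with a fixed global model whose first layer computes $Wx$, where $W\in\mathbb R^{m\times d}$. The samples of user $k$ are the rows of $X_k\in\mathbb R^{B_k\times d}$. The matrix $X$ stacks all $n$ samples, and $k(i)$ is the owner of sample $i$.

The gradient with respect to $W$ of the loss on $x_i$ is an outer product with $x_i$. After any number of local gradient steps and norm clipping, the update is therefore

$$G_k=\sum_{i:\,k(i)=k}\delta_ix_i^T=\Delta_kX_k,\qquad \Delta_k\in\mathbb R^{m\times B_k}.\tag{1}$$

We allow $\Delta=(\Delta_k)$ to depend arbitrarily on the data, the labels, and local randomness.

### B. Privacy Threat Model

Users send one real entry per slot over a flat block-fading channel. The adversary has $N$ real receive chains, and one complex antenna supplies two. Path losses, array gain, and fixed transmit scalars are absorbed into $\Delta_k$ and $\sigma_k$. The received $Nm\times d$ matrix is

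$$Y=\sum_k g_k\otimes(G_k+\sigma_kZ_k)+Z_0=AX+(\Gamma^{1/2}\otimes I_m)Z.\tag{2}$$

Here $\Gamma=I_N+\sum_k\sigma_k^2g_kg_k^T$, and column $i$ of $A$ is $g_{k(i)}\otimes\delta_i$. The matrices $Z_0,\dots,Z_K$ are independent, have i.i.d. $\mathcal N(0,1/d)$ entries, and are independent of the data, $\Delta$, and the channels. The combined noise $Z$ then has the same properties. Define

$$\Sigma_k=\Delta_k\Delta_k^T+\sigma_k^2I_m,\qquad R=I+\sum_kg_kg_k^T\otimes\Sigma_k,\qquad M_0=I_m+\frac1N\sum_k\Sigma_k.\tag{3}$$

The adversary is passive. It knows the model, the channels, $\sigma_k$, and $B_k$, but neither $X$ nor $\Delta$. For each user it outputs an estimate $\hat G_k$ and a subspace $\mathcal S_k\subset\mathbb R^d$ of dimension at most $B_k$. The error on sample $i$ is

$$e_i=\operatorname{dist}^2(x_i,\mathcal S_{k(i)}).$$

For a single unit-norm sample, $e_i$ is the squared sine of the angle between the sample and its reconstruction. For a larger batch, it measures recovery of the batch's span, from which the single-user attacks [7], [8] start.

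## III. PROPOSED DECOMPOSITION ATTACK

Equation (2) describes $n$ sources received by a virtual array of $Nm$ elements. The attack first learns each user's part of the signatures by comparing a beam steered at that user with the average background. It then applies sample-matrix inversion [26] to the whole virtual array.

**Algorithm 1: Virtual-Array Decomposition**

1. Form $\hat R=YY^T$. Let $\hat M$ be the average of its $N$ diagonal $m\times m$ blocks.
2. For each $k$, put $J_k=g_k\otimes I_m$ and compute
$$\hat C_k=\hat M^{-1/2}\big(J_k^T\hat RJ_k-\hat M-\sigma_k^2I\big)\hat M^{-1/2},\qquad F_k=\hat M^{1/2}J_k^T\hat R^{-1}Y.$$
3. Let $P_k$ project onto the top $\min(B_k,m)$ eigenvectors of $\hat C_k$.
4. Output the row space of $P_kF_k$ as $\mathcal S_k$. Output $\hat M^{1/2}P_k\hat C_kF_k$, projected onto the Frobenius ball of radius $2L\sqrt{B_k}$, as $\hat G_k$. Here $L$ is the bound in Assumption 1.

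The algorithm runs in polynomial time and never evaluates the network.

## IV. PRIVACY LEAKAGE ANALYSIS AND LOSS-LEAKAGE OPTIMIZATION

### A. Leakage of Arbitrary Networks

*Assumption 1 (Bounded SNR):* $\|\Sigma_k\|\le L^2$ for all $k$, where $L\ge1$.

*Assumption 2 (Rayleigh Fading):* The $g_k$ are i.i.d. $\mathcal N(0,I_N/N)$ and independent of $(X,\Delta)$.

*Assumption 3 (Gaussian Inputs):* The $x_i$ are i.i.d. $\mathcal N(0,I_d/d)$.

Write $\Sigma:M=\Sigma-\Sigma(\Sigma+M)^{-1}\Sigma$ for the parallel sum [20]. By Lemma 1 in Appendix A, there is a unique positive definite solution of

$$M=I_m+\frac1N\sum_k\Sigma_k:M.\tag{4}$$

Define

$$D_i=1-\delta_i^T(M+\Sigma_{k(i)})^{-1}\delta_i,\qquad \mathcal G_k=\operatorname{tr}\Big(\Delta_k\big[I-\Delta_k^T(M+\Sigma_k)^{-1}\Delta_k\big]\Delta_k^T\Big).\tag{5}$$

**Theorem 1 (Leakage Under Rayleigh Fading):** *Let Assumptions 1 and 2 hold. Put $\ell=\log(3KNm)$ and $\eta_0=\sqrt{(n+Nm)/d}$, and suppose $\eta_0\le1$.*

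*(a) Fix any $(X,\Delta)$ with $\|XX^T-I\|\le\eta$, where $\eta_0\le\eta\le1$. Put $\varepsilon=\ell(\eta+\sqrt{\ell/N})$. For every $i$ and $k$, Algorithm 1 satisfies*

$$\mathbb Ee_i\le D_i+C_L\sqrt\varepsilon,\qquad \mathbb E\|\hat G_k-G_k\|_F^2\le\mathcal G_k+C_LB_k\|M_0\|^{1/2}\varepsilon.\tag{6}$$

*(b) Under Assumption 3, every adversary, even one allowed subspaces of dimension $n$, satisfies*

$$\sum_i(\mathbb ED_i-\mathbb Ee_i)_++\sum_k\big(\mathbb E\mathcal G_k-\mathbb E\|\hat G_k-G_k\|_F^2\big)_+\le C_Ln\Big(\frac1N+\eta_0+\sqrt{\frac md\log\frac{3d}m}\Big).\tag{7}$$

*Proof:* See Appendix B. ∎

Gaussian data satisfy $\|XX^T-I\|\le C\eta_0$ with probability at least $1-2e^{-Nm}$. Suppose therefore that $L$ is fixed, $N/\ell^3\to\infty$, and $\ell\eta_0\to0$. Then the least achievable average error is

$$\frac1n\sum_i\mathbb ED_i+o(1),$$

and Algorithm 1 attains it. If $\|M_0\|$ stays bounded, the algorithm also attains the least total update error, which is $\sum_k\mathbb E\mathcal G_k+o(n)$.

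### B. Antenna Requirement

To vary the thermal noise, replace $I_m$ in (4) by $\tau I_m$, with $\tau>0$. This amounts to rescaling (2). Let $\mathcal U_k$ be the column space of $\Delta_k$.

**Corollary 1:** *The formula (5) always satisfies $\sum_i(1-D_i)\le Nm$. If all $\sigma_k=0$, then*

$$\lim_{\tau\downarrow0}\sum_i(1-D_i)=\min_{\mathcal V\subseteq\mathbb R^m}\Big\{N\dim\mathcal V+\sum_k\big[\dim(\mathcal U_k+\mathcal V)-\dim\mathcal V\big]\Big\},\tag{8}$$

*where $\mathcal V$ ranges over subspaces. If, moreover, every $\Delta_k$ has full column rank, then all $D_i$ tend to zero if and only if*

$$N\ge N^*:=\max_{\mathcal V\ne0}\frac{\sum_k\dim(\mathcal U_k\cap\mathcal V)}{\dim\mathcal V}.\tag{9}$$

*Proof:* Put $\Lambda_k=M^{-1/2}(\Sigma_k:M)M^{-1/2}$. Then $0\preceq\Lambda_k\preceq I$ and $\sum_k\Lambda_k\preceq NI$. Also,

$$\sum_{i:\,k(i)=k}(1-D_i)\le\operatorname{tr}\big(\Sigma_k(\Sigma_k+M)^{-1}\big)=\operatorname{tr}\Lambda_k,$$

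with equality when $\sigma_k=0$. This gives the first claim.

Now let all $\sigma_k=0$, so that $\Lambda_k$ has range $M^{-1/2}\mathcal U_k$. Split each trace between $M^{-1/2}\mathcal V$ and its orthogonal complement. The first parts sum to at most $N\dim\mathcal V$. Each second part is at most the rank of the corresponding compression, which is $\dim(\mathcal U_k+\mathcal V)-\dim\mathcal V$. This proves "$\le$" in (8).

Iterating (4) from $\tau I$ shows that $M$ is nondecreasing in $\tau$. Let $M_*$ be its limit as $\tau\downarrow0$. Let $\mathcal V$ be the range of $M_*$, and let $Q_k$ be the pseudoinverse of $\Sigma_k+M_*$. The formula $z^TP^{-1}z=\sup_y(2y^Tz-y^TPy)$ shows that $z^T(\Sigma_k+M)^{-1}z\to z^TQ_kz$ for $z\in\mathcal U_k$. Hence

$$NM_*=\sum_k(\Sigma_k-\Sigma_kQ_k\Sigma_k)=\sum_k(M_*-M_*Q_kM_*).$$

Multiplying by the pseudoinverse of $M_*$ and taking traces gives $N\dim\mathcal V=\sum_k(\dim\mathcal V-\operatorname{tr}Q_kM_*)$. Since $\operatorname{tr}\Sigma_kQ_k=\dim(\mathcal U_k+\mathcal V)-\operatorname{tr}Q_kM_*$, this $\mathcal V$ attains equality in (8).

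Under full column rank, the expression in braces equals $n+N\dim\mathcal V-\sum_k\dim(\mathcal U_k\cap\mathcal V)$, which gives (9). ∎

The right side of (8) has the form of a noncommutative rank [21]. Suppose that $B_k=B\le m$ and that every set of at most $m$ vectors $\delta_i$ is linearly independent. Taking $\mathcal V=\mathbb R^m$ gives the lower bound below, and grouping the users $\lfloor m/B\rfloor$ at a time gives the upper bound:

$$\frac{KB}m\le N^*\le\Big\lceil\frac K{\lfloor m/B\rfloor}\Big\rceil.$$

The ZF requirement $N\ge K$ is the special case $B=m$.

### C. Leakage to a Fixed Array

When $N$ is fixed, the channels of different users may be almost parallel. The activation patterns can then separate the samples instead.

Consider the network $m^{-1/2}\sum_j\omega_j\max(w_j^Tx,0)$, where $\omega_j=\pm1$ and the $w_j^T$ are the rows of $W$. One gradient step gives

$$\delta_i=\frac{r_i}{2\sqrt m}\,\omega\circ(\mathbf 1+s_i),\qquad s_i=\operatorname{sign}(Wx_i).$$

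The scalar $r_i$ collects the loss derivative, step size, and clipping, and may depend on all the data. Let the channels be deterministic, and put $v_i=\frac12r_i\Gamma^{-1/2}g_{k(i)}$.

*Assumption 4 (Fixed Array):* $N$ and $L$ are fixed, $m\to\infty$, $d/m\to\infty$, and $n/m$ has a finite positive limit. Almost surely, $1/L\le\|v_i\|\le L$ for all $i$. The Gram matrix $\Omega$ of the normalized rows of $W$ satisfies $\|\Omega-I\|_F^2=o(m)$.

The condition on $\Omega$ holds with probability tending to one under Gaussian initialization. Define $D_i'$ by the $N\times N$ counterpart of (4):

$$D_i'=\frac1{1+v_i^TM'^{-1}v_i},\qquad M'=I_N+\frac1m\sum_iD_i'v_iv_i^T.\tag{10}$$

The adversary now outputs $n$ lines through the origin, and $e_i'$ is the squared distance from $x_i$ to the nearest one.

**Theorem 2 (Leakage of Individual Samples):** *Under Assumptions 3 and 4, every adversary satisfies $\sum_i(\mathbb ED_i'-\mathbb Ee_i')_+=o(n)$. An exponential-time attack that uses only $Y,\Gamma,\omega,n$, and $L$ satisfies $\sum_i|\mathbb Ee_i'-\mathbb ED_i'|=o(n)$.*

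*Proof:* See Appendix C. ∎

Theorem 2 allows any division of the samples among users, and it includes the overloaded case $n>Nm$. With $N=1$, it applies to a curious server that sees only the noisy sum.

### D. Joint Loss-Leakage Optimization

If all users scale their signals by $c$, then $\tau$ is proportional to $1/c^2$. The training penalty in [1, (30)] is linear in $(\tau,\sigma_1^2,\dots,\sigma_K^2)$, and so are the constraints in [1, (45)].

**Corollary 2:** *Each $D_i$ in (5) is concave and nondecreasing in $(\tau,\sigma_1^2,\dots,\sigma_K^2)$. Hence minimizing a linear penalty subject to linear constraints and lower bounds on the $\mathbb ED_i$ is a convex program.*

*Suppose that $\sigma_k=\sigma$, $\Delta_k^T\Delta_k=\rho I$, and $\sum_k\Delta_k\Delta_k^T=(n\rho/m)I$. Put $\beta=n/(Nm)$. Let $N/K\to0$ with $\rho,\tau,\beta$ and $D\in(0,1)$ fixed. The least $\sigma$ that gives $D_i\ge D$ satisfies*

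$$\frac{K\sigma^2m}{n\rho}\longrightarrow\Big[\frac D{\beta(1-D)}-D-\frac\tau{\beta\rho}\Big]_+.\tag{11}$$

*Proof:* The parallel sum is jointly concave and nondecreasing [20]. Every iterate of (4) from $\tau I$ is therefore concave and nondecreasing in the parameters, and so is the limit $M$. The map $P\mapsto1-\delta^TP^{-1}\delta$ preserves both properties.

In the symmetric case, $M=\mu I$. Put $w=\mu+\sigma^2$ and $\theta=\mu/w$. Substitution in (4) and (5) gives

$$D_i=\frac w{w+\rho},\qquad \theta w=\tau+\theta\frac{K\sigma^2}N+\theta^2\beta\rho D_i.$$

Thus $w\ge K\sigma^2/N$, so $1-N/K\le\theta\le1$. The convex function $h(D)=\rho D/(1-D)-\beta\rho D-\tau$ is negative at $0$, and its only root in $(0,1)$ is the error at $\sigma=0$. If $h(D)\le0$, no artificial noise is needed. Otherwise the least $\sigma$ gives $D_i=D$, and $K\sigma^2/N\to h(D)$. ∎

The left side of (11) is the total energy of the artificial noise relative to that of the updates. The term $-D$ is the protection supplied by the other users' data, and the last term is the protection supplied by thermal noise.

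### E. Discussion and Extension

*1) Other Layers:* Suppose that the other layers occupy $P$ slots, with expected received energy $O(n)$ before thermal noise. If $NP=o(nd)$, revealing these slots changes the two converses by only $o(n)$. This is shown after Lemma 2.

*2) Limitations:* The converses need isotropic Gaussian inputs and concern one round. They are not differential privacy guarantees, and a strong prior on natural images may permit smaller errors. We do not cover convolutional first layers or the noise-dependent normalization in [1]. For $B_k>1$, Algorithm 1 does not separate the samples within a batch. Corollary 1 concerns the formula (5), whose proved accuracy deteriorates polynomially with the SNR.

## V. NUMERICAL EVALUATION

In the symmetric limit, the error solves $D/(1-D)-\beta D=s$, where $s=(\tau+K\sigma^2/N)/\rho$. Table II evaluates this formula for $m/B=128$. These values are not simulations. ZF is infeasible in every column.

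TABLE II. LIMITING RECONSTRUCTION ERROR

| $N/K$ | $1/256$ | $1/128$ | $1/64$ | $1/32$ |
|---|---|---|---|---|
| $s=0.01$ | 0.505 | 0.095 | 0.019 | 0.013 |
| $s=0.1$ | 0.542 | 0.270 | 0.148 | 0.114 |

## VI. CONCLUSION

For high-dimensional Gaussian inputs, in the regimes of Theorems 1 and 2, an $N$-chain eavesdropper performs asymptotically like an $Nm$-element receiver that knows every sample's signature. The protection offered by superposition is then governed by the number of samples per virtual antenna. Having fewer antennas than users does not by itself prevent reconstruction.

## APPENDIX A: TWO LEMMAS

We use three standard facts.

**(F1)** The maps $A\mapsto(I+A^TA)^{-1}$ and $A\mapsto A^T(I+AA^T)^{-1}$ are $\sqrt2$-Lipschitz in Frobenius norm. Both are blocks of the inverse of $\begin{pmatrix}I&A\\-A^T&I\end{pmatrix}$, and that inverse has norm at most one.

**(F2)** The map $P\mapsto(I+\Phi^TP^{-1}\Phi)^{-1}=I-\Phi^T(P+\Phi\Phi^T)^{-1}\Phi$ is concave and nondecreasing on positive definite matrices.

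**(F3)** For $a\le d$, the singular values of an $a\times d$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries lie within $(\sqrt a+t)/\sqrt d$ of $1$ with probability at least $1-2e^{-t^2/2}$ [22].

The first lemma has no dependence on $q$, $K$, or the block sizes. It serves both theorems, with antennas and neurons exchanging roles.

**Lemma 1:** *Let $\Phi_1,\dots,\Phi_K$ be fixed matrices with $q$ rows and norm at most $L$. Let $g_1,\dots,g_K\in\mathbb R^p$ have i.i.d. entries, either $\mathcal N(0,1/p)$ or uniform on $\pm p^{-1/2}$. Put $A_k=g_k\otimes\Phi_k$, $R=I+\sum_kA_kA_k^T$, and $\mathcal E_k(P)=(I+\Phi_k^TP^{-1}\Phi_k)^{-1}$. The equation*

$$M=I+\frac1p\sum_k\Phi_k\mathcal E_k(M)\Phi_k^T$$

*has a unique positive definite solution, and for every $k$,*

$$\big\|\mathbb E[I-A_k^TR^{-1}A_k]-\mathcal E_k(M)\big\|\le C_L/p.$$

*Proof: Step 1 (Fixed point).* Put $\vartheta=L^2/(1+L^2)$. For $P\succeq I$, the eigenvalues of $\Phi_k^TP^{-1}\Phi_k$ lie in $[0,L^2]$. Hence, for $\alpha\ge0$,

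$$\mathcal E_k((1+\alpha)P)\preceq(1+\vartheta\alpha)\mathcal E_k(P),\qquad \mathcal E_k\Big(\frac P{1+\alpha}\Big)\succeq\frac{\mathcal E_k(P)}{1+\vartheta\alpha}.\tag{12}$$

The iterates from $I$ increase and are bounded by $M_0=I+p^{-1}\sum_k\Phi_k\Phi_k^T$, so a solution $M$ exists. It satisfies $M\preceq M_0\preceq(1+L^2)M$. If another solution satisfies $\tilde M\preceq(1+\alpha)M$, then (12) improves $\alpha$ to $\vartheta\alpha$. Thus $\tilde M\preceq M$, and symmetry gives uniqueness.

*Step 2 (Quadratic forms).* Let $Q=[Q_{ll'}]$ be a block matrix with $0\preceq Q\preceq L^2I$. Let the $\xi_l$ be i.i.d. copies of an entry of $g_1$. Put $H=I+\sum_{l,l'}\xi_l\xi_{l'}Q_{ll'}$, $\bar H=\mathbb EH$, and $\Xi=H-\bar H$.

A scalar quadratic form in $\xi$ has variance at most $2/p^2$ times the sum of its squared coefficients. Applying this to each coordinate of $\Xi z$ gives

$$\mathbb E\|\Xi z\|^2\le\frac2{p^2}\sum_{l,l'}\|Q_{ll'}z\|^2=\frac2{p^2}\sum_lz^T(Q^2)_{ll}z\le\frac{2L^2}pz^T\bar Hz.$$

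We have $H^{-1}=\bar H^{-1}-\bar H^{-1}\Xi\bar H^{-1}+\bar H^{-1}\Xi H^{-1}\Xi\bar H^{-1}$ and $H^{-1}\preceq I$. Therefore

$$\mathbb E[H^{-1}]\preceq\lambda\bar H^{-1},\qquad\lambda=1+2L^2/p.\tag{13}$$

*Step 3 (Adding a user).* The subsystem $(j,\mathcal K)$ keeps the first $j$ coordinates of each $g_k$ and only the users in $\mathcal K$. Let $R_{j,\mathcal K}$ be its matrix $R$. The diagonal $q\times q$ blocks $T_1,\dots,T_j$ of $R_{j,\mathcal K}^{-1}$ have the same law. Define

$$\overline M_{j,\mathcal K}=\mathbb E[T_j^{-1}],\qquad\underline M_{j,\mathcal K}=(\mathbb ET_j)^{-1}\succeq I.$$

For $l\notin\mathcal K$, put $H_l=I+A_l^TR_{j,\mathcal K}^{-1}A_l$, with $g_l$ truncated to $j$ coordinates. Its mean over $g_l$ is $I+p^{-1}\sum_\nu\Phi_l^TT_\nu\Phi_l$. By convexity of inversion, the inverse of this mean is at most $(p/j)\,j^{-1}\sum_\nu\mathcal E_l(T_\nu^{-1})$. Using (13) and then (F2), we obtain

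$$\mathcal E_l(\underline M_{j,\mathcal K})\preceq(\mathbb EH_l)^{-1}\preceq\mathbb E[H_l^{-1}]\preceq\lambda\frac pj\,\mathcal E_l(\overline M_{j,\mathcal K}).\tag{14}$$

*Step 4 (Adding a coordinate).* Let $A'=[A_l]_{l\in\mathcal K}$ be formed from the first $j-1$ coordinates. Put $\Theta=(I+A'^TA')^{-1}$ and $\xi_l=g_l[j]$. Schur complements give

$$T_j^{-1}=I+\sum_{l,l'\in\mathcal K}\xi_l\xi_{l'}\Phi_l\Theta_{ll'}\Phi_{l'}^T,\qquad\Theta_{ll}=H_l^{-1},$$

where $H_l$ is built from the subsystem $(j-1,\mathcal K\setminus\{l\})$. Taking expectations gives the identity below. For the inequality, apply (13) conditionally on $A'$, and then (F2) with $P=\operatorname{diag}(H_l)$:

$$\overline M_{j,\mathcal K}=I+\frac1p\sum_{l\in\mathcal K}\Phi_l\mathbb E[H_l^{-1}]\Phi_l^T,\qquad \lambda\underline M_{j,\mathcal K}\succeq I+\frac1p\sum_{l\in\mathcal K}\Phi_l(\mathbb EH_l)^{-1}\Phi_l^T.\tag{15}$$

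*Step 5 (Contraction).* We may assume $p\ge8L^2$. Let $t\le t_0=\lfloor p/(2L^2)\rfloor$, and consider the subsystems with $j=p-t$ that omit at most $t+1$ users. Let $\alpha_t$ be the least $\alpha\ge0$ for which all of them satisfy $\overline M\preceq(1+\alpha)M$ and $\underline M\succeq M/(1+\alpha)$.

By (15), $\overline M\preceq M_0\preceq\lambda(1+L^2)\underline M$, so $\alpha_t\le C_L$. The omitted users contribute at most $(t+1)L^2I/p$ to the equation for $M$. For $t<t_0$, equations (12), (14), and (15) therefore give

$$1+\alpha_t\le\frac{\lambda(1+\vartheta\alpha_{t+1})}{1-(t+1)L^2/p},\qquad\text{so}\qquad\alpha_t\le\vartheta\alpha_{t+1}+\frac{C_L(t+1)}p.$$

Iterating gives $\alpha_0\le C_L/p$. Finally, $I-A_k^TR^{-1}A_k=H_k^{-1}$ for the subsystem with $j=p$ that omits only $k$. The claim follows from (14) and (12). ∎

The second lemma shows that the dependence of the signatures on the data gives the adversary almost nothing.

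**Lemma 2:** *Let Assumption 3 hold and let $\eta_0\le1$. Let $Y=AX+Z\in\mathbb R^{Nm\times d}$, where $Z$ has i.i.d. $\mathcal N(0,1/d)$ entries and is independent of $(X,A,A^\circ)$. Suppose that $A^\circ$ takes at most $e^\Lambda$ values and $\|A-A^\circ\|_F^2\le\gamma^2n$. Put $\Theta=(I+A^TA)^{-1}$.*

*For each $k$, let $\Pi_k$ project onto the orthogonal complement of a subspace of dimension at most $n+m$ chosen from $Y$. Then, for any random matrices $\Psi_k$ with $B_k$ columns and norm at most one,*

$$\mathbb E\sum_k\|\Psi_kX_k\Pi_k\|_F^2\ge\mathbb E\sum_k\operatorname{tr}(\Psi_k\Theta_{kk}\Psi_k^T)-Cn\Big(\eta_0+\gamma+\sqrt{\frac\Lambda{nd}}\Big).$$

*Proof:* Enlarge each subspace by the row space of $Y$, which only decreases the left side. Let $\mathbb P$ be the law of $(X,A^\circ,Y)$. Under a reference law $\mathbb P_0$, let $A^\circ$ be uniform on its values and independent of the Gaussian matrix $X$, and let $Y=A^\circ X+Z$. The chain rule and convexity of divergence give

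$$\operatorname{KL}(\mathbb P\|\mathbb P_0)\le\Lambda+\frac d2\mathbb E\|(A-A^\circ)X\|_F^2\le\Lambda+C\gamma^2nd.\tag{16}$$

Put $\Theta^\circ=(I+A^{\circ T}A^\circ)^{-1}$ and

$$\phi_k=\sup_{\|\Psi\|\le1}\big(\|\Psi(\Theta^\circ_{kk})^{1/2}\|_F-\|\Psi X_k\Pi_k\|_F\big)\ge0,\qquad\phi=\sum_k\sqrt{B_k}\,\phi_k.$$

For fixed $(A^\circ,Y)$, the function $\phi$ is $\sqrt n$-Lipschitz in $X$.

Under $\mathbb P_0$, given $(A^\circ,Y)$, the columns of $X$ are independent Gaussians with covariance $\Theta^\circ/d\preceq I/d$. The rows of the conditional mean lie in the row space of $Y$. Hence $X_k\Pi_k$ has the law of $(\Theta^\circ_{kk})^{1/2}Z'\Pi_k$, where $Z'$ is $B_k\times d$ with i.i.d. $\mathcal N(0,1/d)$ entries. In this representation, $\phi_k\le\sqrt{B_k}(1-s)_+$, where $s$ is the $B_k$-th singular value of $Z'\Pi_k$. By (F3), the conditional mean of $\phi$ is at most $Cn\eta_0$.

Gaussian concentration gives $\log\mathbb E_0e^{t\phi}\le Ctn\eta_0+t^2n/(2d)$ for $t>0$. The variational formula for divergence [24] then gives

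$$\mathbb E\phi\le Cn\eta_0+\sqrt{2n\operatorname{KL}(\mathbb P\|\mathbb P_0)/d}.$$

Finally, $\operatorname{tr}(\Psi_k\Theta^\circ_{kk}\Psi_k^T)-\|\Psi_kX_k\Pi_k\|_F^2\le2\sqrt{B_k}\phi_k$. By (F1), replacing $\Theta^\circ$ by $\Theta$ costs at most $\sqrt n\|\Theta-\Theta^\circ\|_F\le\sqrt2\gamma n$ in total. ∎

For the extension in Section IV-E, make the $NP$ extra observations independent centered Gaussians under $\mathbb P_0$, with their true average power. This adds $\frac{NP}2\log(1+O(nd/(NP)))=o(nd)$ to (16). The rest of the proof is unchanged.

## APPENDIX B: PROOF OF THEOREM 1

Put $\Theta=I-A^TR^{-1}A=(I+A^T(\Gamma^{-1}\otimes I)A)^{-1}$. Apply Lemma 1 with $p=N$ and $\Phi_k=[\Delta_k,\sigma_kI]$, and keep the leading $B_k\times B_k$ block. For fixed $\Delta$, this gives

$$|\mathbb E\Theta_{ii}-D_i|\le\frac{C_L}N,\qquad\big|\mathbb E\operatorname{tr}(\Delta_k\Theta_{kk}\Delta_k^T)-\mathcal G_k\big|\le\frac{C_LB_k}N.\tag{17}$$

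Here $\Theta_{ii}$ is a diagonal entry and $\Theta_{kk}$ is the block of user $k$.

*Part (a).* We may assume that $\varepsilon\le1/C_L$, since $e_i\le2$ and $\|\hat G_k-G_k\|_F\le4L\sqrt{B_k}$ always hold. For the same reason, we may discard events of probability $O(1/N)$. Put $\varepsilon'=C_L\varepsilon/\ell$. We need three estimates.

*Sample covariance.* Write $Y=\mathcal A\mathcal X$, where $\mathcal A=[A,\Gamma^{1/2}\otimes I]$ and $\mathcal X$ stacks $X$ and $Z$. Then $\mathcal A\mathcal A^T=R$. Gaussian norm bounds for $ZZ^T-I$ and $XZ^T$ give $\|\mathcal X\mathcal X^T-I\|\le C\eta$ outside an event of probability $O(e^{-Nm})$. Hence

$$(1-C\eta)R\preceq\hat R\preceq(1+C\eta)R.\tag{18}$$

*Beam covariance.* Outside an event of probability $O(1/N)$, every $\|g_k\|^2$ is within $C\sqrt{\ell/N}$ of one. Given $g_k$,

$$J_k^TRJ_k=\|g_k\|^4\Sigma_k+\|g_k\|^2\Big(I+\frac1N\sum_{l\ne k}\chi_l\Sigma_l\Big),$$

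where the $\chi_l$ are independent chi-square variables with one degree of freedom. The matrices $\bar\Sigma_l=M_0^{-1/2}\Sigma_lM_0^{-1/2}$ have norm at most $L^2$, and their sum is at most $NI$. Thus $N^{-1}\sum_{l\ne k}(\chi_l-1)\bar\Sigma_l$ has variance and scale parameters $O(L^2/N)$. By the subexponential matrix Bernstein inequality [23], its norm is at most $C_L\sqrt{\ell/N}$ for all $k$, with probability $1-O(1/N)$.

The average diagonal block of $R$ is $I+N^{-1}\sum_l\|g_l\|^2\Sigma_l$. Together with (18), these facts give

$$\tfrac12M_0\preceq\hat M\preceq2M_0,\qquad\big\|\hat C_k-\hat M^{-1/2}\Delta_k\Delta_k^T\hat M^{-1/2}\big\|\le\varepsilon'.\tag{19}$$

*Norm of $F_k$.* Take $b=256L^2\ell$. In $R+bI$, delete the terms with $\|g_k\|^2>4$, and conjugate by $I\otimes(M_0+bI)^{-1/2}$. The random summands are independent, positive semidefinite, and of norm at most $4L^2/b$. The deterministic part can be split into summands of that size.

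Since $\mathbb E[g_kg_k^T\mathbb 1\{\|g_k\|^2\le4\}]\succeq I/(4N)$, the sum has mean at least $I/4$. The matrix Chernoff bound [23] gives $R+bI\succeq(I\otimes M_0)/8$, except with probability $Nm\,e^{-b/(128L^2)}\le1/N$. As $R\succeq I$, we get $R\succeq(I\otimes M_0)/(8+8b)$. Therefore

$$\|F_k\|^2=\|\hat M^{1/2}J_k^T\hat R^{-1}J_k\hat M^{1/2}\|\le C_L\ell.\tag{20}$$

*Error bounds.* Define the comparison estimate $\tilde X=A^T\hat R^{-1}Y$. Its block $k$ is $\tilde X_k=\Delta_k^T\hat M^{-1/2}F_k$. The matrix $\mathcal A^TR^{-1}\mathcal A$ is an orthogonal projector. By (18), it differs from $\mathcal A^T\hat R^{-1}\mathcal A$ by $O(\eta)$ in norm. Since $\|\mathcal X\|\le1+C\eta$, every $z\in\mathbb R^n$ satisfies

$$\|z^T(X-\tilde X)\|\le\sqrt{z^T\Theta z}+C\eta\|z\|.\tag{21}$$

By (19) and Weyl's inequality, the eigenvalues discarded by $P_k$ lie in $[-\varepsilon',\varepsilon']$. Hence $\|(I-P_k)\hat M^{-1/2}\Delta_k\|^2\le2\varepsilon'$. By (20), every row of $\tilde X_k$ is within $C_L\sqrt\varepsilon$ of $\mathcal S_k$. Equations (21) and (17) now give the first bound in (6).

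The matrix $P_k\hat C_k-\hat M^{-1/2}\Delta_k\Delta_k^T\hat M^{-1/2}$ has norm at most $2\varepsilon'$ and rank at most $2B_k$. Before the final projection, we therefore have

$$\|\hat G_k-\Delta_k\tilde X_k\|_F\le C_L\sqrt{B_k\|M_0\|}\,\varepsilon.$$

The projection cannot increase the error, because the ball contains $G_k$. The second bound in (6) is trivial if $\|M_0\|^{1/2}\varepsilon>1$. Otherwise it follows by applying (21) to the rows of $\Delta_k$ and using (17).

*Part (b).* Condition on the channels and on the adversary's own randomness, and whiten (2) by $\Gamma^{-1/2}\otimes I$. Each $\Delta_k$ lies in a Frobenius ball of radius $L\sqrt{B_k}$. Round it to a net of mesh $\sqrt{B_km/d}$. Since $\Gamma\succeq I$, Lemma 2 applies with

$$\Lambda=nm\log\big(1+2L\sqrt{d/m}\big),\qquad\gamma^2=\frac m{nd}\sum_kB_k\|g_k\|^2,\qquad\mathbb E\gamma\le\sqrt{m/d}.$$

For the first sum in (7), let $\Psi_k$ select the samples with $\mathbb ED_i>\mathbb Ee_i$. For the second sum, take the subspace to be the row space of $\hat G_k$, so that $\|\hat G_k-G_k\|_F\ge\|\Delta_kX_k\Pi_k\|_F$. Take $\Psi_k=\Delta_k/L$ for the users whose term is positive, and $\Psi_k=0$ for the others. Averaging over the channels and applying (17) proves (7). ∎

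## APPENDIX C: PROOF OF THEOREM 2

In this appendix, constants may depend on $N$, $L$, and $\lim n/m$. We write $\mathrm H$ for entropy and use Marton's inequality [24]: a random $\xi\in\{\pm1\}^a$ can be coupled to a uniform vector at expected Hamming distance at most $\sqrt{a(a\log2-\mathrm H(\xi))/2}$.

### A. Regular Pairs

For $V=(v_i)$ and $S=(s_i)\in\{\pm1\}^{m\times n}$, let $A(V,S)$ have columns $a_i=v_i\otimes s_i/\sqrt m$. Let $U_j$ have columns $v_i\otimes v_i\otimes s_i^{\le j}/\sqrt m$, where $s_i^{\le j}$ keeps the first $j$ entries. Let $\mathcal N_m$ be the $n$-fold product of a minimal $1/m$-net in the shell $1/L\le\|v\|\le L$. Then $\log|\mathcal N_m|=O(m\log m)$.

Call $(V,S)$ *regular* if $V\in\mathcal N_m$ and the following hold.

- **(R1)** $\|S\|\le C\sqrt m$.
- **(R2)** $|\langle s_i^{\le j},s_l^{\le j}\rangle|\le m^{2/3}$ for all $j$ and all $i\ne l$.
- **(R3)** For each integer $3\le q\le q_m$, every $t\in\{0,\pm1\}^n$ with at least $n/q$ nonzero entries satisfies $\|U_{\lceil m/q\rceil}t\|^2\ge c_qm$.

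Schur's bound $\|P\circ Q\|\le\|Q\|\max_iP_{ii}$ holds for positive semidefinite $P,Q$. With (R1), it bounds $\|A(V,S)\|$ and every $\|U_j\|$ by a constant.

We can choose $c_q>0$ and $q_m\to\infty$ so that a uniform $S$ gives a regular pair with probability $1-o(1)$, uniformly in $V\in\mathcal N_m$. Conditions (R1) and (R2) are standard [22]. For (R3), fix $q$ and $t$, and put $j=\lceil m/q\rceil$. Taking traces over the two antenna indices gives

$$\|U_jt\|^2\ge\frac1{Nm}\sum_{a\le j}\Big(\sum_it_iS_{ai}\|v_i\|^2\Big)^2.$$

The inner sums are independent. By the Littlewood–Offord bound [25], each has modulus at most $u\sqrt m$ with probability at most $p_0=C\sqrt q\,(u+m^{-1/2})$. The probability that some $t$ makes half of them this small is at most $3^n2^jp_0^{j/2}$. This tends to zero for a small enough constant $u=u(q)$. Take $c_q=u^2/(2qN)$, and let $q_m$ grow slowly.

### B. Identification From the Gram Matrix

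**Lemma 3:** *Let $(V,S)$ and $(V',S')$ be jointly distributed pairs that are regular with probability $1-o(1)$, and let $S$ be uniform. Put $A=A(V,S)$ and $A'=A(V',S')$. If $\|AA^T-A'A'^T\|_F^2/m\to0$ in probability, then $\min_P\|A-A'P\|_F^2/m\to0$ in probability, where $P$ ranges over signed permutation matrices.*

*Proof:* Condition on an event of probability $1-o(1)$ on which both pairs are regular and the squared Gram distance is at most a deterministic $o(m)$. After this conditioning, $\mathrm H(S\mid V,V')\ge nm\log2-o(m^2)$.

Let $\xi_j$ and $\xi_j'$ be row $j+1$ of $S$ and $S'$. Let $\mathcal F_j$ consist of $V$, $V'$, and the first $j$ rows of both matrices. The entries of $U_j\xi_j/\sqrt m$ are the entries of $AA^T$ that pair neuron $j+1$ with earlier neurons. Therefore $d_j=\|U_j\xi_j-U_j'\xi_j'\|^2$ satisfies $\sum_jd_j=o(m^2)$.

*Step 1 (Both next rows are nearly uniform).* Fix $q$ and let $j\ge m/q$. Given $\mathcal F_j$ and $\xi_j$, condition (R3) confines the values of $\xi_j'$ with $d_j<c_qm$ to a Hamming ball of radius $n/q$. With $h_2$ the binary entropy,

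$$\mathrm H(\xi_j'\mid\xi_j,\mathcal F_j)\le1+nh_2(1/q)+n\,\mathbb Ed_j/(c_qm).$$

Sum over $j$, bounding each term with $j<m/q$ by $n$. Letting $m\to\infty$ and then $q\to\infty$ shows that the sum is $o(m^2)$. The same holds with $\xi_j$ and $\xi_j'$ exchanged.

By the chain rule, $\sum_j\mathrm H(\xi_j,\xi_j'\mid\mathcal F_j)\ge nm\log2-o(m^2)$. Hence the nonnegative quantities

$$n\log2-\mathrm H(\xi_j\mid\mathcal F_j),\qquad n\log2-\mathrm H(\xi_j'\mid\mathcal F_j),\qquad\mathbb Ed_j$$

each sum to $o(m^2)$. Choose $j=m-o(m)$ at which all three are $o(m)$, and drop the index $j$. Marton's inequality gives vectors $\zeta$ and $\zeta'$, each uniform given $\mathcal F$, such that

$$\mathbb E\|U\zeta-U'\zeta'\|^2=o(m).\tag{22}$$

*Step 2 (Most columns have a partner).* The columns $u_i$ of $U$ and $u_l'$ of $U'$ have norms bounded above and away from zero. Put $z_i=\pi u_i/(2\|u_i\|^2)$. Since $\langle z_i,u_i\rangle=\pi/2$,

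$$\mathbb E[\cos\langle z_i,U\zeta\rangle\mid\mathcal F]=\prod_l\cos\langle z_i,u_l\rangle=0.$$

Put $\psi_i=\prod_l\cos\langle z_i,u_l'\rangle=\mathbb E[\cos\langle z_i,U'\zeta'\rangle\mid\mathcal F]$. By (22) and the bound on $\|U\|$,

$$\mathbb E\sum_i\psi_i^2\le\mathbb E\sum_i\langle z_i,U\zeta-U'\zeta'\rangle^2=o(m).$$

Fix $\epsilon\in(0,1/2)$. Suppose that $|\langle u_i,u_l'\rangle|<(1-\epsilon)\|u_i\|^2$ for every $l$. On $|y|\le(1-\epsilon)\pi/2$ we have $\cos y\ge e^{-C_\epsilon y^2}$, and $\sum_l\langle z_i,u_l'\rangle^2\le C$. Then $\psi_i$ is bounded below by a positive constant. So, apart from an expected $o(m)$ indices, each $i$ has a partner $l(i)$ with

$$|\langle u_i,u'_{l(i)}\rangle|\ge(1-\epsilon)\|u_i\|^2.\tag{23}$$

*Step 3 (Partners nearly coincide).* Since $\|U^Tu_l'\|\le C$, each $l$ is the partner of a bounded number of indices. Their columns are asymptotically orthogonal by (R2). Bessel's inequality and (23) give

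$$(1-\epsilon)^2\sum_{i:\,l(i)=l}\|u_i\|^2\le(1+o(1))\|u_l'\|^2.$$

Put $\rho_i=\min_{l,\pm}\|u_i\pm u_l'\|^2$. By (23), $\rho_i\le\|u'_{l(i)}\|^2-(1-2\epsilon)\|u_i\|^2$ whenever $i$ has a partner. Multiplying by $\|u_i\|^2$ and summing gives

$$\mathbb E\sum_i\|u_i\|^2\rho_i\le\mathbb E\sum_l\|u_l'\|^4-\mathbb E\sum_i\|u_i\|^4+C\epsilon m+o(m).$$

Add the same inequality with $U$ and $U'$ exchanged. The fourth powers cancel. Since $\epsilon$ is arbitrary, $\mathbb E\sum_i\rho_i=o(m)$.

*Step 4 (Return to $A$).* We have

$$\|u_i\pm u_l'\|^2=\frac1m\sum_{a\le j}\|v_iv_i^T\pm S_{ai}S'_{al}\,v_l'v_l'^T\|_F^2.$$

Each summand is at least $\|v_iv_i^T-v_l'v_l'^T\|_F^2\ge\min_\pm\|v_i\pm v_l'\|^2/(2L^2)$. It is also at least $L^{-4}$ when the two matrices are added. It follows that $\min_{l,\pm}\|a_i\pm a_l'\|^2\le C(\rho_i+1-j/m)$.

Thus, with probability $1-o(1)$, all but $o(m)$ columns of $A$ are within $o(1)$ of a signed column of $A'$. By (R2), distinct columns have distinct matches. Any completion of this matching to a signed permutation proves the lemma. ∎

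### C. Completion of the Proof

Multiply (2) by $\Gamma^{-1/2}\otimes\operatorname{diag}(\omega)$. The observation becomes $Y=\bar AX+Z$, where $\bar A=A(V,S)+A(V,\mathbf 1\mathbf 1^T)$. The second term has rank at most $N$. Let $V^\circ$ be the rounding of $V$ to $\mathcal N_m$.

*Decoupling.* We can write $s_i=\operatorname{sign}(\Omega^{1/2}y_i)$ with independent standard Gaussian vectors $y_i$. Then $\mathbb E\|\Omega^{1/2}y_i-y_i\|^2\le\|\Omega-I\|_F^2=o(m)$. Hence $S$ differs from the uniform matrix $(\operatorname{sign}y_i)$ in an expected $o(nm)$ entries.

Conditioning on $V^\circ$ lowers the entropy of that uniform matrix by $O(m\log m)$. By Marton's inequality, there is a uniform $S^0$, independent of $V^\circ$, such that $A^0=A(V^\circ,S^0)$ satisfies

$$\mathbb E\|A(V,S)-A^0\|_F^2=o(n).\tag{24}$$

Put $\Theta^0=(I+A^{0T}A^0)^{-1}$. Lemma 1, with $p=m$ and $\Phi_i=v_i^\circ$, gives $\mathbb E[\Theta^0_{ii}\mid V^\circ]=D_i'(V^\circ)+O(1/m)$. Applying that lemma to fixed $V$ and $V^\circ$ with a common sign matrix, and using (F1), gives $\sum_i|D_i'(V)-D_i'(V^\circ)|=O(1)$. Therefore

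$$\sum_i|\mathbb E\Theta^0_{ii}-\mathbb ED_i'|=o(n).\tag{25}$$

*Converse.* Apply Lemma 2 with one block per sample, taking each subspace to be the span of all the output lines. Round $\bar A$ by replacing $V$ with $V^\circ$, so that $\Lambda=O(m^2)$ and $\gamma=2/m$. The error term in the lemma is $o(n)$.

Removing the rank-$N$ term from $\bar A$ changes $(I+\bar A^T\bar A)^{-1}$ by a matrix of rank at most $2N$ and norm at most one. By (F1) and (24), the diagonal of $(I+\bar A^T\bar A)^{-1}$ is therefore at expected $\ell^1$ distance $o(n)$ from that of $\Theta^0$. Let the $\Psi_i$ select the indices with $\mathbb ED_i'>\mathbb Ee_i'$. Then (25) proves the converse.

*Attack.* Put $\tilde Y=(I_N\otimes(I-\mathbf 1\mathbf 1^T/m))Y$. This projection removes the rank-$N$ term. Minimize

$$\big\|\tilde Y-[A(V',S'),I]\,O'\big\|_F$$

over regular pairs $(V',S')$ and matrices $O'$ with orthonormal rows. For each pair, this is an orthogonal Procrustes problem. Let $\hat A$ be the minimizing $A(V',S')$. Output the lines spanned by the rows of $\hat X=\hat A^T(I+\hat A\hat A^T)^{-1}\tilde Y$.

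The following estimates hold with probability $1-o(1)$. The pair $(V^\circ,S^0)$ is regular. By (F3), the stack of $X$ and $Z$ is within $o(1)$ in operator norm of a matrix $O$ with orthonormal rows. The projection defining $\tilde Y$ removes only $N$ dimensions. Together with (24), these facts give

$$\|\tilde Y-[A^0,I]O\|_F=o(\sqrt n).$$

The minimizer fits at least as well. Both fitted matrices have bounded norm, so $\|A^0A^{0T}-\hat A\hat A^T\|_F=o(\sqrt n)$. By Lemma 3, $\|\hat A-A^0\|_F=o(\sqrt n)$ after a signed permutation of the columns, which does not change the output lines. By (F1),

$$\|\hat X-\tilde X\|_F=o(\sqrt n),\qquad\tilde X=A^{0T}(I+A^0A^{0T})^{-1}[A^0,I]O.$$

The matrix $[A^0,I]^T(I+A^0A^{0T})^{-1}[A^0,I]$ is an orthogonal projector. Hence row $i$ of $\tilde X$ has squared distance exactly $\Theta^0_{ii}$ from row $i$ of $O$, which is within $o(1)$ of $x_i$. It follows that $\sum_i(e_i'-\Theta^0_{ii})_+=o(n)$. This also holds in expectation, because $e_i'\le\|x_i\|^2$ and $\mathbb E\|x_i\|^4\le3$. Combining it with (25) and the converse completes the proof. ∎

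## REFERENCES

[1] H. Feng, R. Wang, E. Liu, W. Ni, D. Niyato, and A. Jamalipour, "Over-the-air federated learning with joint privacy-accuracy optimization," *IEEE Trans. Inf. Forensics Security*, vol. 20, 2025.

[2] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 1, 2021.

[3] B. Hasırcıoğlu and D. Gündüz, "Private wireless federated learning with anonymous over-the-air computation," in *Proc. IEEE ICASSP*, 2021.

[4] H. Liu, J. Yan, and Y.-J. A. Zhang, "Differentially private over-the-air federated learning over MIMO fading channels," *IEEE Trans. Wireless Commun.*, 2024.

[5] L. Zhu, Z. Liu, and S. Han, "Deep leakage from gradients," in *Proc. NeurIPS*, 2019.

[6] M. Lam, G.-Y. Wei, D. Brooks, V. J. Reddi, and M. Mitzenmacher, "Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix," 2021, arXiv:2106.06089.

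[7] S. Kariyappa *et al.*, "Cocktail party attack: Breaking aggregation-based privacy in federated learning using independent component analysis," in *Proc. ICML*, 2023.

[8] D. I. Dimitrov, M. Baader, M. N. Müller, and M. Vechev, "SPEAR: Exact gradient inversion of batches in federated learning," in *Proc. NeurIPS*, 2024.

[9] S. Shariati and M. Alambardar Meybodi, "Cascading gradient inversion via LT-code inspired peeling in federated learning," 2026, arXiv:2609.09659.

[10] Z. Wang, J. D. Lee, and Q. Lei, "Reconstructing training data from model gradient, provably," in *Proc. AISTATS*, 2023.

[11] S. Liu, Z. Wang, Y. Chen, and Q. Lei, "Data reconstruction attacks and defenses: A systematic evaluation," in *Proc. AISTATS*, 2025.

[12] C. Guo, B. Karrer, K. Chaudhuri, and L. van der Maaten, "Bounding training data reconstruction in private (deep) learning," in *Proc. ICML*, 2022.

[13] M. Cairney-Leeming, S. Bombari, and M. Mondelli, "A sharp transition in data reconstruction under differential privacy," 2026, arXiv:2609.37344.

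[14] D. N. C. Tse and S. V. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

[15] S. V. Hanly and D. N. C. Tse, "Resource pooling and effective bandwidths in CDMA networks with multiuser receivers and spatial diversity," *IEEE Trans. Inf. Theory*, vol. 47, no. 4, 2001.

[16] R. Rashidi Far, T. Oraby, W. Bryc, and R. Speicher, "On slow-fading MIMO systems with nonseparable correlation," *IEEE Trans. Inf. Theory*, vol. 54, no. 2, 2008.

[17] M. Sørensen and L. De Lathauwer, "New uniqueness conditions for the canonical polyadic decomposition of third-order tensors," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[18] R. Kueng and J. A. Tropp, "Binary component decomposition Part I: The positive-semidefinite case," 2019, arXiv:1907.13603.

[19] J. Barbier, F. Camilli, J. Ko, and K. Okajima, "On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance," 2024, arXiv:2411.01974.

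[20] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, vol. 26, 1969.

[21] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Sém. Lothar. Combin.*, vol. 52, 2004.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[24] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[25] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[26] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. AES-10, no. 6, 1974.
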